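# Short Proofs for Root Cause Analysis from Known and Partial Causal Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph reduces the number of invariance tests needed to locate the source of a failure. Ikram et al. [2025] make this precise in two main theorems. The first says that, given a DAG with $n$ nodes and maximum in-degree $d$, finding a single root cause takes $\Theta(\log_2 n+d\log_{1+d}n)$ marginal tests in the worst case. Their proof invokes the optimal bound for Interactive Graph Search. We prove the theorem in full and from first principles, with explicit constants. The upper bound needs only classical greedy halving, applied to $d+1$ sets attached to one vertex. The second theorem says that their algorithm RCG recovers the root causes from a CPDAG. It cannot be proved as stated, because it fails on three variables with two root causes. We determine exactly which variables are false positives, and give a short proof of a corrected theorem that covers the case of a single root cause.

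## 1 INTRODUCTION

When one component of a large system fails, many downstream measurements change with it. Root Cause Analysis (RCA) seeks the components whose own mechanisms changed. A causal approach treats the failure as an intervention and tests which distributions it leaves invariant [Ikram et al., 2022].

Ikram et al. [2025] study how a graph learned before the failure helps with this task. Their *search theorem* (Theorem 4.4 there) gives the optimal number of marginal tests when the graph is known. It is obtained by reduction to Interactive Graph Search (IGS) [Tao et al., 2019], so its difficulty lies in the cited result of Lu et al. [2023], whose proof develops the structure of heavy-path depth-first search trees and their separators. Their *soundness theorem* (Theorem 5.1 there) concerns a graph known only up to Markov equivalence. Its argument is a nested case analysis of active paths.

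**Our contribution.** We treat both theorems without using any lemma of that paper or any result on IGS.

1. We prove the search theorem at full strength (Theorem 4.1). One vertex and its parents supply at most $d+1$ tests that either identify the root cause or halve the candidates. Ordering these tests greedily, as in Moshkov [1982] and Hegedüs [1995], gives the optimal bound. No search tree or decomposition is built.
2. We replace the case analysis behind the soundness theorem with one local criterion (Lemma 5.1), and deduce a corrected theorem (Theorem 5.2).
3. The corrected theorem has two restrictions that the published one lacks, and we show that neither can be dropped (Proposition 5.3). We also show that an unrestricted set of root causes can require exponentially many invariance tests, even when the CPDAG is given (Proposition 5.4).

## 2 BACKGROUND

Appendix A fixes the graph notation, and Appendix B discusses earlier work.

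**Causal Graphs.** Throughout, $D$ is a directed acyclic graph (DAG) on a set $\mathbf V$ of $n\ge2$ variables, with no latent confounders. The symbols $Pa$, $Ch$, $An$ and $De$ denote parents, children, ancestors and descendants in $D$. Every vertex is its own ancestor and descendant.

**Markov Equivalence, CPDAG.** DAGs with the same d-separations are *Markov equivalent*. The CPDAG $\mathcal C$ of $D$ has the adjacencies of $D$, and an edge is directed in $\mathcal C$ exactly when all equivalent DAGs orient it alike. Section 5 uses two standard facts [Verma and Pearl, 1990, Andersson et al., 1997].

- **(C1)** Two DAGs are Markov equivalent if and only if they have the same adjacencies and unshielded colliders. In particular, both edges of an unshielded collider of $D$ are directed in $\mathcal C$.
- **(C2)** $\mathcal C$ has no partially directed cycle.

**Possible Parents.** A *possible parent* of $X$ in a partially directed graph is a vertex $U$ with $U\to X$ or $U-X$. We write $\mathbf B(X)$ for the set of possible parents of $X$ in $\mathcal C$. Thus $Pa(X)\subseteq\mathbf B(X)\subseteq Pa(X)\cup Ch(X)$.

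## 3 PROBLEM FORMULATION

A failure changes the mechanisms of an unknown nonempty set $\mathbf R\subseteq\mathbf V$ of *root causes*. The task is to find $\mathbf R$.

**Failure as Interventions.** Let $F$ equal $0$ before the failure and $1$ after it. Form $D_{aug}$ from $D$ by adding $F$ and an edge from $F$ to each root cause. As in Ikram et al. [2025] and Jaber et al. [2020], we assume the Markov and extended faithfulness conditions. We need only the following consequence: for disjoint $\mathbf A,\mathbf Z\subseteq\mathbf V$, we have $F\perp\!\!\!\perp\mathbf A\mid\mathbf Z$ exactly when $\mathbf Z$ d-separates $F$ from $\mathbf A$ in $D_{aug}$.

An *invariance test* reports whether $F\perp\!\!\!\perp X\mid\mathbf Z$. It is *marginal* if $\mathbf Z=\emptyset$. As in the two original theorems, tests and mutual informations are exact. Since $F$ has no parents, a path from $F$ without colliders is directed. Hence

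$$F\perp\!\!\!\perp\mathbf A\iff\mathbf A\cap De(\mathbf R)=\emptyset.\tag{1}$$

## 4 RCA WITH A KNOWN GRAPH

Suppose that $D$ is known and $\mathbf R=\{R\}$. By (1), the marginal test of $X$ tells us whether $R\in An(X)$.

Given a set of candidates for $R$, take the first vertex $X$, in a topological order, whose ancestors include more than half of them. Consider the sets

$$\mathbf V\setminus An(X)\qquad\text{and}\qquad An(U),\quad U\in Pa(X).\tag{2}$$

Their union is $\mathbf V\setminus\{X\}$. Each contains at most half of the candidates, and one marginal test decides whether it contains $R$. Algorithm 1 tries them greedily.

> **Algorithm 1** Greedy halving
>
> Start with the candidate set $\mathbf C=\mathbf V$ and repeat the following *phase*.
>
> 1. Let $X$ be the first vertex in topological order with $|An(X)\cap\mathbf C|>|\mathbf C|/2$. Mark the sets (2) as untested.
> 2. If no untested set remains, return $X$.
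> 3. Choose an untested set $\mathbf S$ that maximizes $|\mathbf S\cap\mathbf C|$, and test whether $R\in\mathbf S$.
> 4. If no, replace $\mathbf C$ by $\mathbf C\setminus\mathbf S$ and go to step 2. If yes, replace $\mathbf C$ by $\mathbf C\cap\mathbf S$ and start a new phase.

A phase whose $t$-th answer is yes shrinks $\mathbf C$ by a factor of at least $\max\{2,t\}$. This single estimate gives the upper bound below. Complete proofs are in Appendix C.

**Theorem 4.1.** *Suppose there is a single root cause.*

*(a) On every DAG with $n$ nodes, a single sink and maximum in-degree $d$, Algorithm 1 finds it with at most*
$$d+1+\max\{2\log_2n,\ (d+1)\log_{1+d}n\}$$
*marginal tests.*

*(b) For all $1\le d<n$, there is such a DAG on which every algorithm using only marginal tests needs, in the worst case, at least*
$$\max\{\log_2n,\ (d/e)\lfloor\log_{1+d}n\rfloor\}$$
*tests.*

Since $\log_{1+d}n\ge1$, both expressions are $\Theta(\log_2n+d\log_{1+d}n)$ with absolute constants. This is the search theorem. As in the IGS result from which it was first derived, the worst case in the lower bound includes the choice of graph. Particular graphs can be easier: binary search suffices on a complete DAG.

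## 5 RCA WITH A PARTIAL GRAPH

Now only $\mathcal C$ is known, and there may be several root causes.

**Motivating Example.** Let $D$ have the edges $W\to X\to Y$ and $W\to Y$, so that $\mathcal C$ is an undirected triangle. If $\mathbf R=\{W\}$, conditioning on $\mathbf B(X)=\{W,Y\}$ separates $X$ from $F$, although $Y$ is a child of $X$. If $\mathbf R=\{W,Y\}$, the same conditioning opens the path $F\to Y\leftarrow X$. The next lemma shows that this is the only way in which possible parents can fail to separate a variable outside $\mathbf R$ from $F$.

**Lemma 5.1.** *For $X\in\mathbf V$, let $\mathbf K=\{X\}\cup(Ch(X)\cap\mathbf B(X))$. Then $F\perp\!\!\!\perp X\mid\mathbf B(X)$ if and only if $\mathbf K\cap\mathbf R=\emptyset$.*

Accordingly, call $X$ a *decoy* if $X\in De(\mathbf R)\setminus\mathbf R$ and $X$ has a child in $\mathbf R$ to which it is joined by an undirected edge of $\mathcal C$. A decoy lies on a directed path between two distinct root causes. So there are no decoys when the root cause is unique or, more generally, when no root cause is an ancestor of another.

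**Ranking Root Causes.** We restate the algorithm of Ikram et al. [2025], including its sweep over thresholds.

> **Algorithm 2** RCG, with input $\mathcal C$ and list length $l$
>
> Let $\alpha$ run through the values $I(F;X)$, $X\in\mathbf V$, in increasing order.
>
> 1. Call $X$ *low* if $I(F;X)<\alpha$, and *high* otherwise.
> 2. In a fresh copy of $\mathcal C$, delete every directed edge from a high vertex to a low one. Orient every undirected edge between a low and a high vertex towards the high one.
> 3. Score each $X$ by its mutual information with $F$ given its possible parents in this graph. List the $l$ variables of largest score.
> 4. If the list contains a low variable, stop. Otherwise *accept* the list and continue.
>
> Return the last accepted list.

Step 2 leaves the possible parents of a high vertex unchanged, and removes the high possible parents of a low vertex. The scores are therefore

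$$s_\alpha(X)=\begin{cases}I(F;X\mid\mathbf B(X))&\text{if $X$ is high},\\ I(F;X\mid\text{the low members of }\mathbf B(X))&\text{if $X$ is low}.\end{cases}\tag{3}$$

**Theorem 5.2.** *(a) At the least positive threshold, the variables of positive score are exactly the root causes and the decoys.*

*(b) Suppose there are no decoys. If $l=|\mathbf R|$, then RCG returns $\mathbf R$, however ties are broken. The same holds for every $l\ge|\mathbf R|$ if variables of score zero are omitted from the lists in step 3.*

Part (a) shows that the key lemma of Ikram et al. [2025, Lemma C.4], which asserts that the positive scores at this threshold identify $\mathbf R$, holds precisely when there are no decoys. Their soundness theorem has neither the restriction on decoys nor the proviso on $l$. Dropping either one makes the statement false.

**Proposition 5.3.** *There are binary models satisfying causal sufficiency and extended faithfulness in which RCG, given the true CPDAG and exact mutual informations, omits a root cause. This occurs (a) with $n=3$ and $l=|\mathbf R|=2$, and (b) with $n=5$, $|\mathbf R|=1$ and $l=3$.*

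Nor can a different choice of linearly many invariance tests handle every set of root causes.

**Proposition 5.4.** *If $\mathcal C$ is the complete undirected graph, then every algorithm that identifies an arbitrary $\mathbf R$ from the answers to invariance tests needs $n2^{n-1}$ tests in the worst case.*

## 6 CONCLUSION

Both results follow from looking at one vertex and its neighbors. With a known DAG, a vertex and its parents provide the tests for an optimal halving strategy, which proves the search theorem in full. With a CPDAG, a vertex and the children among its possible parents determine whether its conditional test shows invariance. This yields a corrected soundness theorem and locates the error in the unrestricted one. We have not treated finite samples or the extension of RCG to $k$-essential graphs.

## A GRAPH NOTATIONS

**Definition A.1** (Colliders). A *path* is a sequence of distinct vertices in which consecutive vertices are adjacent. An interior vertex is a *collider* if both of its edges on the path point to it, and a *non-collider* otherwise. A collider is *unshielded* if its two neighbors on the path are nonadjacent.

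**Definition A.2** (D-separation). A set $\mathbf Z$ *blocks* a path if the path has a non-collider in $\mathbf Z$, or a collider with no descendant in $\mathbf Z$. Otherwise the path is *active*. The set $\mathbf Z$ *d-separates* two sets if it blocks every path between them.

**Definition A.3** (Cycles and sinks). A cycle is *partially directed* if it has at least one directed edge and all its directed edges point the same way around it. A *sink* is a vertex without children. In a DAG with a single sink, every vertex is an ancestor of that sink.

## B RELATED WORK

**Interactive Graph Search.** Tao et al. [2019] introduced IGS and solved it to within a logarithmic factor. Lu et al. [2023] obtained the optimal order by combining a heavy-path depth-first search tree with tree separators, which requires controlling the edges outside the tree. Lu et al. [2025] describe a simpler framework, based on further structural properties of the problem and instantiated with two subroutines; our account of it follows its abstract. These papers also address matters that we do not, such as several queries per round and running time. The only structural fact in our upper bound is that a proper ancestor of a vertex is an ancestor of one of its parents. The complete $d$-ary tree in our lower bound is the usual hard instance in this literature, and we analyze it by a standard count of answer sequences.

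**Halving and Bisection.** The greedy ordering and its accounting come from the extended teaching dimension bound of Moshkov [1982] and Hegedüs [1995]. Bshouty and Makhoul [2018] give an exposition and apply that bound to disjunctions through the degree of a Hasse diagram. Choosing a minimal vertex with many ancestors and inspecting its parents appears in the analysis of git bisect by Courtiel et al. [2023], where it gives $O(d\log n)$ queries. Our step is to combine these ideas: the sets (2) are what the Moshkov–Hegedüs argument needs, and the combination reaches the optimal IGS bound.

**RCA and Tests with a CPDAG.** The first step of Lemma 5.1 is a form of a familiar property of undirected edges in a CPDAG [Meek, 1995a]. Proposition 5.4 adapts to the vertex $F$ the missing-edge construction of Zhang et al. [2024]; see also Franquesa Monés et al. [2026]. It concerns yes-or-no tests only. Guo et al. [2026] identify multiple root causes within an equivalence class under a mean-shift model, using a different score.

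## C THEOREMS AND PROOFS

### C.1 PROOF OF THEOREM 4.1

*Proof of (a).* The set $\mathbf C$ always contains $R$. The vertex $X$ in step 1 exists, because the sink qualifies. The sets (2) cover $\mathbf V\setminus\{X\}$, so a phase in which every answer is no correctly returns $X=R$. Such a phase uses at most $d+1$ tests.

Consider any other phase. Suppose it starts with $m$ candidates, receives a yes at its $t$-th test, and ends with $m'$ candidates. By the choice of $X$, each set in (2) contains at most $m/2$ candidates, so $m\ge2m'$. At each of the $t-1$ earlier tests, the successful set was available and contained the $m'$ survivors. By the greedy rule, each of those tests discarded at least $m'$ candidates. Hence

$$m/m'\ge\max\{2,t\}.$$

Put $c=\max\{2,(d+1)/\log_2(d+1)\}$. The inequality $t\le c\log_2t$ holds at $t=2$ and at $t=d+1$, and therefore between them by concavity. Also $1\le c$. In every case, then,

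$$t\le c\log_2\max\{2,t\}\le c\log_2(m/m').$$

These bounds telescope, so all phases ending in a yes use at most $c\log_2n$ tests together. The algorithm thus terminates after at most $d+1+c\log_2n$ tests. □

*Proof of (b).* Let $h=\lfloor\log_{1+d}n\rfloor\ge1$. Take a complete $d$-ary tree of height $h$, with its edges directed towards the top. It has $\sum_{i=0}^hd^i\le(1+d)^h\le n$ vertices. Append a directed path leaving the top to bring the total to $n$. The resulting DAG has a single sink and maximum in-degree $d$.

Suppose an algorithm always succeeds within $q$ tests, and fix its random choices, if any. It distinguishes $n$ possibilities by binary answers, so $q\ge\log_2n\ge h$.

Now restrict $R$ to the $d^h$ leaves. Omit repeated tests and tests of the top or the appended path, since their answers are known. By (1), at most $h$ of the remaining tests in any run report dependence. Record dependence as $1$ and independence as $0$, and pad each answer string with zeros to length $q$. The runs for two different leaves must disagree on an answer before either stops, so the padded strings are distinct. Therefore

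$$d^h\le\sum_{i=0}^h\binom qi\le\Big(\frac qh\Big)^h\Big(1+\frac hq\Big)^q\le\Big(\frac{eq}h\Big)^h,$$

which gives $q\ge dh/e$. □

### C.2 PROOF OF THEOREM 5.2

We first prove the local criterion.

*Proof of Lemma 5.1.* If $\mathbf K$ contains a root cause, then $F\to X$ or some path $F\to Y\leftarrow X$ with $Y\in\mathbf B(X)$ is active given $\mathbf B(X)$.

For the converse, we claim that every parent $U$ of a vertex $Y\in\mathbf K$ lies in the set $\{X\}\cup\mathbf B(X)$, which equals $\mathbf K\cup Pa(X)$. This is clear if $Y=X$ or $U=X$. Otherwise $X\to Y\leftarrow U$ is in $D$ and $X-Y$ is in $\mathcal C$, so $U$ is adjacent to $X$ by (C1). If $U\notin\mathbf B(X)$, then $X\to U$ is in $\mathcal C$. The cycle $X,U,Y,X$ is then partially directed, contrary to (C2). This proves the claim.

Assume $\mathbf K\cap\mathbf R=\emptyset$. Take any path from $\mathbf K$ to $F$ in $D_{aug}$, and let $Y$ be its last vertex in $\mathbf K$.

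- If the next edge points into $Y$, the next vertex is not $F$, so it lies in $Pa(X)$ by the claim. It is a non-collider.
- If the next edge points out of $Y$, the rest of the path contains a collider, since $F$ has no parents. The first such collider descends from $X$, so it has no descendant in $Pa(X)$.

In both cases $Pa(X)$ blocks the path. Thus $F\perp\!\!\!\perp\mathbf K\mid Pa(X)$. Moving $\mathbf K\setminus\{X\}$ into the conditioning set (weak union) gives $F\perp\!\!\!\perp X\mid\mathbf B(X)$. □

*Proof of Theorem 5.2.* A root cause is adjacent to $F$, so its score is positive at every threshold. If $\alpha>0$, every high variable lies in $De(\mathbf R)$ by (1). By (3) and Lemma 5.1, a high variable then has positive score exactly when it is a root cause or a decoy.

At the least positive threshold $\alpha_1$, the low variables are exactly those outside $De(\mathbf R)$. By (1) they are jointly independent of $F$, so by (3) their scores vanish. This proves (a).

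In either setting of (b), every list has at least $|\mathbf R|$ members, all of positive score. An accepted list contains only high variables. When $\alpha>0$ it is therefore contained in $\mathbf R$, and so equals $\mathbf R$.

It remains to see that some list with $\alpha>0$ is accepted. No variable is low when $\alpha=0$, so the sweep reaches $\alpha_1$. There the low variables have score zero, so the list is accepted. □

### C.3 PROOFS OF PROPOSITIONS 5.3 AND 5.4

We use the following result of Meek [1995b]: for binary variables on a fixed DAG, the conditional probability tables whose distribution is not faithful to that DAG form a set of Lebesgue measure zero. Apply it to $D_{aug}$, and to $D$ under each value of $F$. It follows that models faithful in all three senses are dense. Conditional mutual information is continuous in the tables. Hence finitely many strict inequalities between such quantities that hold in some model also hold in a faithful one.

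*Proof of Proposition 5.3.* In both examples we start from a model in which $F$ is a fair bit and the other variables take values $\pm1$. Both DAGs have fully undirected CPDAGs, by (C1).

(a) Use the triangle of Section 5 with $\mathbf R=\{W,Y\}$. Let $N,N'$ be signs of mean $1/2$, independent of each other and of $(F,W)$. Set

$$\mathbb E[W\mid F]=\varepsilon F,\qquad X=WN,\qquad Y=(-1)^FXN'.$$

Given $F=0$, all three variables have mean zero. Given $F=1$, their means are $\varepsilon$, $\varepsilon/2$ and $-\varepsilon/4$. Mutual information with $F$ is an even convex function of this mean that vanishes only at zero. So for $0<\varepsilon<1$,

$$I(F;Y)<I(F;X)<I(F;W).\tag{4}$$

At $\varepsilon=0$, the variables $F,X,N,N'$ are independent and $W=XN$, so $I(F;W\mid X,Y)=0$. On the other hand, changing $F$ from $0$ to $1$ changes $P(X=1\mid W=Y=1,F)$ from $9/10$ to $1/2$. It also changes $P(Y=1\mid W=X=1,F)$ from $3/4$ to $1/4$. By continuity, for small $\varepsilon>0$,

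$$I(F;W\mid X,Y)<\min\{I(F;X\mid W,Y),\ I(F;Y\mid W,X)\}.\tag{5}$$

Choose a faithful model satisfying (4) and (5). In the first round every variable is high, so the list is $\{X,Y\}$ by (5), and it omits $W$. In every later round $Y$ is low by (4), so any accepted list omits $Y$.

(b) Take the complete DAG ordered $X_1,X_2,X_3,R$, add $R\to Y$, and let $\mathbf R=\{R\}$. Start with independent uniform $X_i$, and set $R=(-1)^FX_1X_2X_3$ and $Y=R$. Given its possible parents, each $X_i$ has one bit of mutual information with $F$, while $R$ and $Y$ have none. Choose a faithful model in which the $X_i$ still have the three strictly largest values.

By (1), $I(F;X_i)=0$. The rounds with $\alpha=0$ therefore accept $\{X_1,X_2,X_3\}$. At the first positive threshold only $R$ and $Y$ are high, so every list of length three is rejected. RCG returns $\{X_1,X_2,X_3\}$. □

*Proof of Proposition 5.4.* There are $n2^{n-1}$ tests $(X,\mathbf Z)$ with $\mathbf Z\subseteq\mathbf V\setminus\{X\}$. If $\mathbf R=\mathbf V$, all of them report dependence. Suppose the algorithm omits the test $(X,\mathbf Z)$ on this input.

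Order a complete DAG with $\mathbf Z$ first, then $X$, then the remaining vertices. Take a faithful model on it with $\mathbf R=\mathbf V\setminus\{X\}$. Its CPDAG is $\mathcal C$, and every variable other than $X$ is adjacent to $F$. A set separating $X$ from $F$ must contain each $U\in\mathbf Z$, because of the path $F\to U\to X$. It must exclude each later vertex $U$, because of the path $F\to U\leftarrow X$.

So every test other than $(X,\mathbf Z)$ again reports dependence. The algorithm receives the same answers for two different sets of root causes, and is wrong on one of them. □
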